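# Deconvolution with Unknown Error from Selection Biased Samples with Rough Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compactly supported density $f$ on $\mathbf R^d$ is observed through a direct sample and finitely many selection biased samples with known weights. Every observation carries an additive error whose law is completely unknown. Suppose that one weight is rough, as is the indicator of an interval, a box or a ball. Suppose also that $f$ lies in a known Sobolev ball, is smoother than that weight, and is bounded below near its singularity. We construct a data-driven estimate which, on an open dense set of such densities, attains the minimax rates for *known* ordinary smooth or Gaussian errors. The set is the whole class if the design includes a size-biased sample for each coordinate, and it is described exactly for stratified sampling on the line. If all weights are infinitely differentiable, no estimate has a uniform polynomial rate, even for ordinary smooth errors.

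*AMS subject classifications:* primary 62G07; secondary 62C20.

*Key words and phrases:* biased sampling model, blind deconvolution, stratified samples, bandwidth, mean integrated squared error.

## 1. INTRODUCTION

Consider $s$ independent samples

$$Y_{ij}=X_{ij}+\varepsilon_{ij},\qquad X_{ij}\sim g_i=\frac{w_if}{W_i},\qquad j=1,\dots,n_i,\quad i=1,\dots,s. \tag{1}$$

The weights $w_i$ are known, while the density $f$ and the constants $W_i=\int w_if$ are not. The errors are i.i.d., independent of the $X_{ij}$, and have an unknown law $Q$. We wish to estimate $f$ from the $Y_{ij}$.

Without errors, (1) is the model of Vardi (1985) and Gill, Vardi, and Wellner (1988). Wu (1997) studied a kernel estimate of $f$ in that model and the choice of its bandwidth, and Efromovich (2004) found the sharp minimax constant for one sample. In these results selection changes only the constant in the risk. Wu and Mao (1996) showed that a jump of the weight changes the best kernel at the jump, and Wu (1997) asked whether this persists under a global loss. We do not treat that question about kernels. We show that, once the data contain errors, a jump of the weight can decide the global *rate*.

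For a known error whose characteristic function decays like $|t|^{-\beta}$, the optimal mean integrated squared error (MISE) for an $\alpha$-smooth density has order $n^{-2\alpha/(2\alpha+2\beta+d)}$; see Fan (1991) for the basic theory. An unknown error law is usually handled by one of the following:

- a sample of pure errors (Johannes, 2009; Comte and Lacour, 2011);
- repeated measurements (Li and Vuong, 1998; Delaigle, Hall, and Meister, 2008);
- a parametric or symmetric error (Butucea and Matias, 2005; Delaigle and Hall, 2016);
- independence between blocks of error coordinates, which gives logarithmic rates (Gassiat, Le Corff, and Lehéricy, 2022).

Pei and Shen (2017) use the side of a threshold on which $X$ falls to obtain identification, for discrete variables or restricted errors. I know of no earlier rates for (1) with unrestricted $Q$.

Our main result is that selection bias can replace all of this side information. Samples with a common error satisfy cross relations from which $Q$ cancels, a device from blind channel identification (Xu, Liu, Tong, and Kailath, 1995). A rough weight puts a signal of known strength near every frequency, much as a sharp edge is used to calibrate blur in optics. We prove that this signal makes the cross relations stably solvable for $f$. No lower bound on the Fourier transform of $f$ is needed, and $Q$ need have no density, symmetry or moments.

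Section 2 gives the conditions, and Section 3 determines where the problem is stable. Section 4 contains the estimate and its oracle inequality. Section 5 gives lower bounds for known errors and for smooth weights. The proofs are in Section 6.

## 2. ROUGH WEIGHTS AND IDENTIFIABILITY

Write $\hat u(t)=\int e^{it\cdot x}u(x)\,dx$ and

$$\|u\|_a^2=(2\pi)^{-d}\int(1+|t|^2)^a|\hat u(t)|^2dt,\qquad \|u\|=\|u\|_0.$$

Let $S_0$ and $S$ be known compact convex sets with nonempty interiors, with $S_0\subset\operatorname{int}S$. Let $H^a(S)$ consist of the real functions that vanish off $S$ and have $\|u\|_a<\infty$. Put $n=\sum n_i$. The first two conditions below hold throughout.

**A1:** (design) The weights are nonnegative and bounded on $S$, and $w_1\equiv1$. For all $i$, $\int_{S_0}w_i>0$ and $n_i\ge\lambda n$, where $\lambda>0$ is fixed.

**A2:** (densities) For known $\alpha>d/2$ and $L,b>0$, the class $\mathcal F$ consists of the densities $f\in H^\alpha(S)$ with $\|f\|_\alpha\le L$ and $\min_{S_0}f\ge b$. Some member satisfies both inequalities strictly.

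We give $\mathcal F$ the $L_2$ topology. It is compact, and the topology agrees with that of $\|\cdot\|_a$ for $0\le a<\alpha$.

**A3:** (roughness) There are $\sigma\in(d/2,\alpha)$ and a continuous function $m\ge1$, with $m(t+u)\le Cm(t)(1+|u|)^\sigma$, such that:

(a) $m(t)|\widehat{w_i\phi}(t)|\le C\|\phi\|_\sigma$ for all $i$, $t$ and $\phi\in H^\sigma(S)$;

(b) if $\phi\in H^\sigma(S)$ is positive on $S_0$, there are $c,R>0$ such that every ball of radius $R$ contains a point at which $m|\widehat{w_s\phi}|\ge c$.

**PROPOSITION 2.1.** *A3 holds in each of the following cases, provided that $\alpha>\sigma$.*

(i) *$d=1$, $\sigma$ is a positive integer, the $\sigma$th distributional derivative of each weight is a finite measure near $S$, and that of $w_s$ has an atom in $S_0$. For $\sigma=1$ these are the weights of bounded variation for which $w_s$ jumps in $S_0$.*

(ii) *Each weight is smooth or is the indicator of an axis-parallel box, $w_s$ is the indicator of a box with a vertex in $S_0$, and $\sigma=d$.*

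(iii) *Each weight is smooth or is the indicator of a ball, $w_s$ is the indicator of a ball in $S_0$, and $\sigma=(d+1)/2$.*

For $\phi\in\mathcal F$ let $g_i^\phi=w_i\phi/\int w_i\phi$, and define the cross differences

$$V_i(f,\phi)=\hat f\,\hat g_i^\phi-\hat g_i\,\hat\phi. \tag{2}$$

All these transforms extend to entire functions on $\mathbf C^d$.

**PROPOSITION 2.2.** *Let $f,\phi\in\mathcal F$. There are error laws $Q,Q^*$ such that $(f,Q)$ and $(\phi,Q^*)$ give the same distribution in (1) if and only if $V_i(f,\phi)\equiv0$ for all $i$.*

*Proof.* If $\hat g_i\hat Q=\hat g_i^\phi\hat Q^*$ for all $i$, then $\hat QV_i=0$. Hence $V_i$ vanishes near the origin, and so everywhere. For the converse, let $Q$ have density $\phi$ and $Q^*$ have density $f$. ∎

## 3. REGULAR DENSITIES

Call $f\in\mathcal F$ *regular* if it is identified both globally and to first order:

**R1:** The only $\phi\in\mathcal F$ with $V_i(f,\phi)\equiv0$ for all $i$ is $f$.

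**R2:** The only $h\in L_2(S)$ with $\int h=0$ for which every $\widehat{w_ih}/\widehat{w_if}-\hat h/\hat f$ is constant is $h=0$.

Neither condition involves $Q$.

**THEOREM 3.1.** *Assume A1–A3.*

(a) *The regular densities form an open dense subset of $\mathcal F$.*

(b) *If $S\subset[0,\infty)^d$ and the coordinates $x_1,\dots,x_d$ are among the weights, then every $f\in\mathcal F$ is regular.*

(c) *Suppose that the design is stratified: $d=1$, $s\ge3$, and $w_2,\dots,w_s$ are the indicators of intervals that partition $S$, from left to right. Then $f$ is regular if and only if $\widehat{w_2f},\dots,\widehat{w_sf}$ have no common zero in $\mathbf C$. This holds if $f$ is log-concave. It also holds if $f$ is nondecreasing on the first stratum and nonincreasing on the last.*

Roughness turns regularity into a Lipschitz bound, on which the risk bounds rest.

**LEMMA 3.1.** *Assume A1–A3, and let $\mathcal U$ be a compact set of regular densities. Then*

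$$\|\phi-f\|^2\le C\sum_{i=1}^s\int m^2|V_i(f,\phi)|^2\qquad\text{for all } f\in\mathcal U,\ \phi\in\mathcal F. \tag{3}$$

*Remark 3.1.* If $f$ is identified then so is $Q$, because $\hat f\ne0$ almost everywhere. In particular, the errors need not be centered.

## 4. A DATA-DRIVEN ESTIMATE AND ITS RISK

Let $\psi_n(t)\in\mathbf C^s$ be the vector of empirical characteristic functions of the $s$ samples. Its mean is $\psi=\hat Q\hat g$, where $\hat g=(\hat g_1,\dots,\hat g_s)$. Whatever $Q$ is, $\psi(t)$ therefore lies on the complex line through $\hat g(t)$.

Let $T$ range over the powers of two in $[1,n]$; the bandwidth is $1/T$. Put $K_T=[-T,T]^d$ and

$$v_T=\{3(2T)^d+\log^2n\}\sum_i n_i^{-1},\qquad \tau_n=\frac{\log n}{\sqrt n},\qquad B_T(\phi)=\int_{K_T^c}|\hat\phi|^2 .$$

Call $\phi\in\mathcal F$ *admissible* if

$$\int_{K_T}\min_{z\in\mathbf C}|\psi_n(t)-z\hat g^\phi(t)|^2\,dt\le v_T\qquad\text{for all }T. \tag{4}$$

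A *cell* is a unit cube with integer vertices. For a function $F\ge0$, let $\Lambda_T(F,p)$ be the largest $q$ such that $\{F\ge q\}$ has measure at least $p$ in every cell of $K_T$. Define

$$q(T)=\Lambda_T\big(|\hat Q|,\tfrac34\big),\qquad q_n(T)=\Lambda_T\big(m|\psi_n|1_{[|\psi_n|\ge2\tau_n]},\tfrac12\big).$$

Thus $q(T)\ge\min_{K_T}|\hat Q|$, and zeros of $\hat Q$ are allowed. The statistic $q_n(T)$ is a proxy for $q(T)$.

Let $(f_n,T_n)$ minimize

$$J_n(\phi,T)=B_T(\phi)+v_T/q_n(T)^2 \tag{5}$$

over admissible $\phi$ and all $T$, with $1/0=\infty$. If nothing is admissible, let $f_n$ be a fixed member of $\mathcal F$. The criteria in (4) and (5) are continuous on the compact set $\mathcal F$, so a measurable minimizer exists. Write $\mathrm{MISE}(f_n)=E\|f_n-f\|^2$.

**THEOREM 4.1.** *Assume A1–A3, and let $\mathcal U$ be a compact set of regular densities. There is a constant $C$ such that, for every $f\in\mathcal U$, every $n$ and every probability measure $Q$,*

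$$\mathrm{MISE}(f_n)\le C\min_T\Big\{B_T(f)+\frac{T^d+\log^2n}{n\,q(T)^2}\Big\}. \tag{6}$$

*Moreover, if $|\hat Q(t)|\ge\frac12$ for $|t|\le\nu$, as holds for every $Q$ with some $\nu\in(0,1]$, then for $n\ge3$*

$$\mathrm{MISE}(f_n)\le C_\nu\Big(\frac{\log\log n}{\log n}\Big)^{2\alpha}. \tag{7}$$

*Remark 4.1.* Suppose that $q(T)\ge cT^{-\beta}$, as for Laplace, gamma or uniform errors. If $f$ is regular and $\|f\|_a<\infty$ for some $a\ge\alpha$, then (6) gives

$$\mathrm{MISE}(f_n)=O\big(n^{-2a/(2a+2\beta+d)}\big).$$

The estimate uses neither $a$ nor $\beta$.

*Remark 4.2.* The constants come from compactness arguments and are not explicit. The minimization in (5) is not convex, and no efficient algorithm is claimed.

## 5. COMPARISON WITH KNOWN ERRORS AND WITH SMOOTH WEIGHTS

For $\mathcal U\subset\mathcal F$ and a set $\mathcal Q$ of error laws, let $R_n(\mathcal U,\mathcal Q)$ be the minimax MISE over $\mathcal U\times\mathcal Q$. For $\beta>0$ let $Q_\beta$ have characteristic function $(1+|t|^2)^{-\beta/2}$. This is the Laplace law when $d=1$ and $\beta=2$.

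### 5.1. *Known Errors*

Knowledge of $Q$ would not improve the rates above.

**THEOREM 5.1.** *Assume A1 and A2, and let $\mathcal U\subset\mathcal F$ be nonempty and open. For some $c>0$ and all large $n$,*

$$R_n(\mathcal U,\{Q_\beta\})\ge c\,n^{-2\alpha/(2\alpha+2\beta+d)},\qquad R_n(\mathcal U,\{N(0,I)\})\ge c\Big(\frac{\log\log n}{\log n}\Big)^{2\alpha}.$$

### 5.2. *The Need for Roughness*

Given any law $Q_0$, let $\mathcal Q(Q_0)$ consist of the laws $Q_0*\mu$, where $\mu$ is symmetric, has an exponential moment, and satisfies $\hat\mu\ge\frac14$. On this class $\hat Q$ is known within a factor of four at every frequency.

**THEOREM 5.2.** *Assume A1 and A2, and let all weights be $N\ge1$ times continuously differentiable near $S$. For every nonempty open $\mathcal U\subset\mathcal F$ there is $c>0$ such that, for every $Q_0$ and all large $n$,*

$$R_n(\mathcal U,\mathcal Q(Q_0))\ge c\,n^{-2\alpha/N}.$$

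Proposition 2.1 and Theorems 3.1(b), 4.1, 5.1 and 5.2 together give the following contrast.

**COROLLARY 5.1.** *Assume A1 and A2 with $S\subset[0,\infty)^d$ and $\alpha>(d+1)/2$. Let the weights be $1,x_1,\dots,x_d,w$, and let $\mathcal Q=\{Q:|\hat Q|\ge\frac14\hat Q_\beta\}$.*

(a) *If $w$ is the indicator of a ball in $S_0$, then $R_n(\mathcal F,\mathcal Q)\asymp n^{-2\alpha/(2\alpha+2\beta+d)}$.*

(b) *If $w$ is infinitely differentiable, then $n^\delta R_n(\mathcal F,\mathcal Q)\to\infty$ for every $\delta>0$.*

For stratified designs Theorem 4.1 applies whenever $\alpha>1$. This threshold cannot be lowered.

**THEOREM 5.3.** *Assume A1 and A2 for a stratified design, with $\frac12<\alpha<1$. Every nonempty open subset of $\mathcal F$ contains two distinct densities that give the same distribution in (1), under two symmetric error laws whose characteristic functions decay like $t^{-2}$.*

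## 6. PROOFS

We use three classical theorems.

**(LS)** (Logvinenko–Sereda; see Kovrijkine, 2001.) If $u\in L_2$ is supported in a fixed ball and $E$ has measure at least $\frac14$ in every cell, then $\int|\hat u|^2\le C\int_E|\hat u|^2$. The constant depends only on the ball.

**(E)** (Ehrenpreis; Hörmander, 1983, Theorem 16.3.10.) Let $u,v$ be compactly supported distributions. Suppose that, for some $A$, $\sup_{|t'-t|\le A}|\hat u(t')|\ge(A+|t|)^{-A}$ for all real $t$. If $\hat v/\hat u$ is entire, then it is the transform of a compactly supported distribution.

**(TL)** (Titchmarsh–Lions; Hörmander, 1983, Theorem 4.3.3.) For compactly supported distributions, $\operatorname{conv}\operatorname{supp}(u*v)=\operatorname{conv}\operatorname{supp}u+\operatorname{conv}\operatorname{supp}v$.

Call $f\in\mathcal F$ a *base density* if it is infinitely differentiable, is positive on $\operatorname{int}S$, and satisfies the inequalities of A2 strictly. When $d=1$ we also require it to be monotone near each end of $S$. Base densities are dense in $\mathcal F$. Indeed, mix a given density with the strict member of A2, contract its support slightly, mollify, and mix in a small amount of a smooth density with the required positivity and monotonicity.

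*Proof of Proposition 2.1.* In case (i) let $D=(1+\partial)^\sigma$, and in case (ii) let $D=\prod_j(1+\partial_j)$. Let $m$ be the modulus of the symbol of $D$. By Leibniz's rule, $D(w_i\phi)$ is a measure of total variation at most $C\|\phi\|_\sigma$. For a box, the terms are mixed derivatives of $\phi$ on its faces, and these are bounded in $L_1$ by integrating along the remaining coordinates. This proves A3(a).

If $\phi>0$ on $S_0$, then $\mu=D(w_s\phi)$ has an atom. The average of $|\hat\mu|^2$ over $a+[-R,R]^d$ is

$$\iint e^{ia\cdot(x-y)}\prod_j\frac{\sin R(x_j-y_j)}{R(x_j-y_j)}\,d\mu(x)\,d\mu(y).$$

As $R\to\infty$ this tends to $\sum_x\mu(\{x\})^2>0$, uniformly in $a$. This is Wiener's argument, and it proves A3(b).

In case (iii) take $m=(1+|t|)^\sigma$. After a smooth cutoff of the smooth weights, $|\hat w_i|\le C/m$. Splitting $\int\hat w_i(t-u)\hat\phi(u)\,du$ at $|u|=|t|/2$ bounds it by $C(\int|\hat\phi|+\|\phi\|_\sigma)/m(t)$. Since $\sigma>d/2$, A3(a) follows. For a ball with center $x_0$ and radius $r$, put $x_\pm=x_0\pm rt/|t|$. Stationary phase gives constants $C_0>0$ and $\vartheta$ such that

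$$m(t)|\widehat{w_s\phi}(t)|=C_0\big|\phi(x_+)e^{i(r|t|-\vartheta)}+\phi(x_-)e^{-i(r|t|-\vartheta)}\big|+o(1)$$

as $|t|\to\infty$. This holds for smooth $\phi$, and extends to $H^\sigma(S)$ by A3(a). Taking $r|t|-\vartheta\in\pi\mathbf Z$ proves A3(b). ∎

**LEMMA 6.1.** *Under A1–A3 the following hold, with $C$ and $c_1>0$ independent of $f,\phi\in\mathcal F$.*

(a) *$m|\hat g|\le C$, $m|V_i(f,\phi)|\le C(|\hat f|+|\hat\phi|)$, and $m\hat f\to0$ at infinity.*

(b) *The set $\{m|\hat g_s|\ge c_1\}$ has measure at least $\frac78$ in every cell.*

(c) *If $E$ has measure at least $\frac14$ in every cell, then $\int m^2|V_i|^2\le C\int_Em^2|V_i|^2$.*

*Proof.* (a) The bounds follow from A3(a) and $W_i\ge b\int_{S_0}w_i$. The limit is clear for smooth functions and extends by A3(a).

(b) Otherwise there are $\phi_k\to f$ in $\mathcal F$ and cells $a_k+[0,1]^d$ in which $m|\hat g_s^{\phi_k}|<1/k$ on a set of measure exceeding $\frac18$. Put $F_k(z)=m(a_k)\hat g_s^{\phi_k}(a_k+z)$. For real $u$ we have $|F_k(u)|\le C(1+|u|)^\sigma$. If $\chi\in C_c^\infty$ equals one on $S$, then

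$$F_k(z)=(2\pi)^{-d}\int F_k(u)\hat\chi(z-u)\,du.$$

So the $F_k$ are locally bounded on $\mathbf C^d$, and a subsequence converges locally uniformly to an entire function $F$. By A3(b) for $f$ and A3(a) for $\phi_k-f$, we have $F\not\equiv0$. But $F$ vanishes on a subset of $[0,1]^d$ of measure at least $\frac18$, a contradiction.

(c) Fix $\chi\in C_c^\infty$ with $\hat\chi(0)\ne0$. Apply (LS) to $V_i(t)\hat\chi(t-a)$, multiply by $m(a)^2$, and integrate over $a$. The claim follows because $\int m(a)^2|\hat\chi(t-a)|^2da\asymp m(t)^2$. ∎

*Proof of Lemma 3.1.* On $\{h\in L_2(S):\int h=0\}$ define an operator $A_f=(A_{f,1},\dots,A_{f,s})$, with values in $L_2(\mathbf R^d)^s$, by

$$A_{f,i}h=m\Big\{\hat f\,\widehat{w_ih}-\widehat{w_if}\,\hat h-\Big(\int w_ih\Big)\hat g_i\hat f\Big\}.$$

By A3(a), $A_f$ is bounded and depends continuously on $f$ in operator norm. It is injective exactly when R2 holds; the constant in R2 is found by setting $t=0$.

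Consider the three terms of $A_{f,s}$. The first is compact: it is Hilbert–Schmidt when $t$ is restricted to a bounded set, and $m\hat f\to0$. The second is bounded below, by Lemma 6.1(b) and (LS). The third has rank one. Hence

$$\|h\|\le C\big(\|A_fh\|_{L_2}+\|Kh\|_{L_2}\big)$$

with $K$ compact. If $\|h_k\|=1$ and $A_fh_k\to0$, this inequality gives a subsequence that converges to a unit vector in the kernel. So $A_{f_0}$ is bounded below at each regular $f_0$, and $\|A_fh\|_{L_2}\ge c\|h\|$ for all $f$ near $f_0$.

With $h=\phi-f$, direct expansion gives

$$\Big(\int w_i\phi\Big)\,mV_i(f,\phi)=A_{f,i}h-\Big(\int w_ih\Big)m\hat g_i\hat h .$$

The last term has $L_2$ norm at most $C\|h\|^2$. Thus (3) holds for $f$ near $f_0$ and $\|\phi-f\|\le\eta$, for some $\eta>0$.

The sum in (3) is continuous on $\mathcal F\times\mathcal F$. By R1 it is positive on the compact set $\{f_0\}\times\{\phi:\|\phi-f_0\|\ge\eta/2\}$. It is therefore bounded below when $f$ is near $f_0$ and $\|\phi-f\|\ge\eta$. Since $\mathcal F$ is bounded, (3) holds on a neighborhood of $f_0$. Finitely many such neighborhoods cover $\mathcal U$. ∎

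*Proof of Theorem 3.1.* (a) The preceding proof shows that R1 and R2 hold near any regular density, so the regular set is open.

Let $f$ be a base density such that the zero sets of $\hat f$ and $\widehat{w_sf}$ in $\mathbf C^d$ share no irreducible component. We claim that $f$ is regular. For both R1 and R2 it is enough to show that, if a nonzero $h\in L_2(S)$ satisfies

$$\widehat{w_sh}/\widehat{w_sf}=a\kappa+c,\qquad \kappa=\hat h/\hat f, \tag{8}$$

with constants $a\neq0$ and $c$, then $\kappa$ is constant.

By (8), $\kappa$ is holomorphic off the common zero set. That set has codimension at least two, and is empty if $d=1$. So $\kappa$ is entire. By A3(b) and (E), $\kappa=\hat k$ for a compactly supported distribution $k$. Now $h=f*k$, and (TL) gives $S+\operatorname{conv}\operatorname{supp}k\subset S$. Hence $k$ is supported at the origin, $\kappa$ is a polynomial, and $h$ is smooth.

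Apply A3(a) to $h$ and A3(b) to $f$ in (8). Every ball of some fixed radius then contains a point where $|\kappa|\le C$. A nonconstant polynomial tends to infinity in an open cone, so $\kappa$ is constant.

It remains to approximate an arbitrary base density $f$ by such densities. Choose a point $z_j$ on each of the countably many irreducible components of $\{\hat f=0\}$. The weight $w_s$ is not a.e. constant on $S$, by A3(b) and Lemma 6.1(a). So the linear functionals

$$e\mapsto\widehat{fe}(z_j),\qquad e\mapsto\operatorname{Cov}_f(w_s,e)$$

on real functions $e\in C^\infty(\mathbf R^d)$ are all nonzero. By Baire's theorem some $e$ lies in none of their kernels. Then

$$\Delta=\hat f\,\widehat{w_sfe}-\widehat{fe}\,\widehat{w_sf}$$

does not vanish at the origin.

Put $f_\theta=f(1+\theta e)$. A common component of the zero sets of $\hat f_\theta$ and $\widehat{w_sf_\theta}$ is one of the countably many components of $\{\Delta=0\}$. No component can serve two values of $\theta$, since $\hat f$ and $\widehat{fe}$ would then both vanish on it. Hence the normalized $f_\theta$ is regular for all but countably many small $\theta$.

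(b) Suppose that all $V_i(f,\phi)$ vanish. The weight $x_j$ gives $\partial_j\hat\phi/\hat\phi=a_j\partial_j\hat f/\hat f$ with $a_j>0$. Integrating in the complex variable $t_j$ gives $|\hat\phi|=|\hat f|^{a_j}H_j$, where $H_j$ is finite a.e. and does not depend on $t_j$. From $V_s\equiv0$ we get

$$m|\hat g_s^\phi|\le C|\hat f|^{a_j-1}H_j.$$

If $a_j>1$, the right side tends to zero as $t_j\to\infty$, for almost every value of the other coordinates. This contradicts Lemma 6.1(b) for $\phi$. Exchanging $f$ and $\phi$ excludes $a_j<1$. So all $a_j=1$ and $\phi=f$.

For R2, put $\kappa=\hat h/\hat f$. The weight $x_j$ gives $\partial_j\kappa=c_j\partial_j\hat f/\hat f$ for a constant $c_j$. On the $j$th complex axis $\hat f$ is the transform of a compactly supported density, so it has a zero by Hadamard's theorem. Its logarithmic derivative has a nonzero residue there, whereas the derivative of a meromorphic function has none. Thus $c_j=0$ for all $j$, $\kappa$ is constant, and $h=0$.

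(c) Write $f_i=w_if$ and $h_i=w_ih$ for $i\ge2$. Here $h\ne0$ is either the density $\phi$ of R1 or the function of R2, and $\kappa=\hat h/\hat f$. In the first case $\hat h_i=a_i\kappa\hat f_i$, and in the second $\hat h_i=(\kappa+c_i)\hat f_i$. Summing over $i$ and using the linear independence of the $f_i$ gives $a_i=1$ and $c_i=0$. In both cases $\hat h_i=\kappa\hat f_i$.

If the $\hat f_i$ have no common zero, then $\kappa$ is entire, and $\kappa=\hat k$ by (E). All cut points lie in $S_0$, so $f$ is positive at them. Hence (TL) gives $\operatorname{supp}k\subset[0,\infty)$ when applied to $h_s=f_s*k$, and $\operatorname{supp}k\subset(-\infty,0]$ when applied to $h_2=f_2*k$. So $\kappa$ is a polynomial. It is constant, because $h_s\in L_2$ and $f_s$ has a jump. Thus $f$ is regular.

Conversely, let $z$ be a common zero. Then $\operatorname{Re}z\ne0$, and $-\bar z$ is another common zero. Put $\kappa(t)=1/\{(t-z)(t+\bar z)\}$. By the Paley–Wiener theorem, $\kappa\hat f_i$ is the transform of a real function $h_i$ supported in the same closed stratum as $f_i$. Then $\sum h_i-\kappa(0)f$ violates R2.

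Finally, let $u$ be continuous, nonincreasing and eventually zero on $[a,\infty)$, with $u(a)>0$. For real $t\ne0$,

$$t\int_a^\infty u(x)\sin t(x-a)\,dx=\int_a^\infty\{1-\cos t(x-a)\}\,(-du(x))>0.$$

So the transform of $u1_{[a,\infty)}$ has no real zero, and the mirror statement also holds. To exclude a common zero at $t+iy$, apply this to $u=e^{-yx}f$. Under the monotonicity condition, use the last stratum if $y\ge0$ and the first if $y\le0$. If $f$ is log-concave, then $u$ is unimodal, and hence monotone on one side of any cut point. ∎

*Proof of Theorem 4.1.* The loss is bounded, so we may assume that $n$ is large.

*Step 1: the noise.* Let $\Omega_n$ be the event that

$$\int_{K_T}|\psi_n-\psi|^2\le v_T\ \text{ for all }T,\qquad \operatorname{Leb}\{t\in[-n,n]^d:|\psi_n-\psi|>\tau_n\}\le\tfrac18 .$$

By Hoeffding's inequality, Fubini's theorem and Markov's inequality, the second condition fails with probability at most $Cn^de^{-c\log^2n}$.

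For the first, let $Z$ be the $L_2(K_T)$ norm of the $i$th coordinate of $\psi_n-\psi$, and put $M=(2T)^{d/2}$. Then $EZ\le M/\sqrt{n_i}$. Also, $Z$ is the supremum of the centered empirical means of the functions

$$y\mapsto\operatorname{Re}\int_{K_T}\theta(t)e^{it\cdot y}dt,\qquad \int|\theta|^2\le1.$$

These functions are bounded by $M$. By Plancherel's theorem their variances are at most $(2\pi)^d\sup g_i\le C$, whatever $Q$ is. Talagrand's inequality (Bousquet, 2002) gives

$$Z\le\tfrac32EZ+C\sqrt{x/n}+CMx/n$$

with probability at least $1-e^{-x}$. For $x=2\log n$ this implies $Z^2\le(3M^2+\log^2n)/n_i$.

Hence $P(\Omega_n^c)\le C/n$ uniformly in $Q$, which is negligible in (6) and (7). We now work on $\Omega_n$, where $f$ is admissible.

*Step 2: a bound at each bandwidth.* Write $V_i=V_i(f,f_n)$. We have $\hat QV_i=\psi_1\hat g_i^{f_n}-\psi_i\hat g_1^{f_n}$. This expression is unchanged when a multiple of $\hat g^{f_n}$ is subtracted from $\psi$. By Lemma 6.1(a),

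$$m|\hat QV_i|\le C\Big\{|\psi_n-\psi|+\min_z|\psi_n-z\hat g^{f_n}|\Big\},$$

and therefore

$$\int_{K_T}m^2|\hat QV_i|^2\le Cv_T. \tag{9}$$

Where $|\psi_n|\ge2\tau_n$ and $|\psi_n-\psi|\le\tau_n$, we have $m|\psi_n|\le2m|\psi|\le C|\hat Q|$. So the set $E_T=\{t\in K_T:|\hat Q|\ge q_n(T)/C\}$ has measure at least $\frac38$ in each cell of $K_T$. Apply Lemma 3.1, and then Lemma 6.1(c) with $E=E_T\cup K_T^c$. Using (9) on $E_T$ and Lemma 6.1(a) on $K_T^c$, we obtain

$$\|f_n-f\|^2\le C\{v_T/q_n(T)^2+B_T(f)+B_T(f_n)\}\qquad\text{for all }T. \tag{10}$$

*Step 3: the choice of bandwidth.* Fix $T$, and recall that $J_n(f_n,T_n)\le J_n(f,T)$. If $T_n\le T$, use (10) at $T$ together with $B_T(f_n)\le B_{T_n}(f_n)\le J_n(f,T)$. If $T_n>T$, use (10) at $T_n$ together with $B_{T_n}(f)\le B_T(f)$. In either case,

$$\|f_n-f\|^2\le CJ_n(f,T). \tag{11}$$

*Step 4: replacing $q_n$ by $q$.* Choose $C_1$ so that $m\le C_1T^\sigma$ on $K_T$. Call $T$ *visible* if $c_1q(T)\ge3C_1T^\sigma\tau_n$. In each cell of $K_T$ the three inequalities

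$$|\hat Q|\ge q(T),\qquad m|\hat g_s|\ge c_1,\qquad|\psi_n-\psi|\le\tau_n$$

hold together on a set of measure at least $\frac12$. If $T$ is visible, then $|\psi|\ge3\tau_n$ on this set, and so $q_n(T)\ge\frac23c_1q(T)$. Thus (11) gives the bound in (6) at every visible $T$.

The visible values form an initial segment. Let $T$ be invisible, and let $T_*\le T$ be the first invisible value. Since $v_{T_*}\ge\tau_n^2$,

$$v_T/q(T)^2\ge v_{T_*}/q(T_*)^2\ge cT_*^{-2\sigma}.$$

If $T_*=1$, the bound at $T$ is trivial. Otherwise $B_{T_*/2}(f)\le CT_*^{-2\sigma}$, and $v_T/q(T)^2$ is nondecreasing in $T$. So the bound at the visible value $T_*/2$ implies the bound at $T$. This proves (6).

*Step 5: proof of (7).* We extrapolate from low frequencies, as in Meister (2007) and Gassiat, Le Corff, and Lehéricy (2022). By (9), $\int_{|t|\le\nu}|V_i|^2\le Cv_1$. The function $V_i$ is the transform of a function with fixed compact support and $L_1$ norm at most two. Hence its Taylor polynomial $P$ of degree less than $N$ satisfies $|V_i-P|\le2(C|t|)^N/N!$.

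For $r\ge1$, the Nikolskii and Chebyshev inequalities bound $\sup_{|t|\le r}|P|$ by $(C_\nu r)^N$ times the $L_2$ norm of $P$ on $\{|t|\le\nu\}$. Consequently, with $C_2$ depending on $\nu$,

$$\sup_{|t|\le r}|V_i|\le(C_2r)^N\sqrt{v_1}+(C_2r/N)^N.$$

Take $N=\lfloor\log n/(4\log\log n)\rfloor$ and $r=N/(eC_2)$. The right side is then at most $n^{1/4}\sqrt{v_1}+e^{-N}$, so $\int_{|t|\le r}m^2|V_i|^2=O(r^{-2\alpha})$. The integral over $|t|>r$ is also $O(r^{-2\alpha})$, by Lemma 6.1(a). Lemma 3.1 completes the proof. ∎

*Proof of Theorem 5.1.* Fix a base density $f_0\in\mathcal U$ and a cube in $S_0$. We adapt the usual perturbation arguments (Fan, 1991; Tsybakov, 2009, Chapter 2), making moments vanish against all the weights at once.

The density $p_\beta$ of $Q_\beta$ is the Bessel kernel. It is at least $ce^{-1.5|x|}$, and hence so is $g_i*p_\beta$. For $|y|=0.9$, the transform of $e^{y\cdot x}p_\beta$ has modulus at most $(0.19+|t|^2)^{-\beta/2}$. Also $e^{1.5|x|}\le\sum_ye^{2y\cdot x}$ for a finite set of such $y$. Therefore, for $u$ supported in $S$,

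$$\int\frac{(u*p_\beta)^2}{g_i*p_\beta}\le C\sum_y\|e^{y\cdot x}u\|_{-\beta}^2\le C\|u\|_{-\beta}^2. \tag{12}$$

Fix an integer $N\ge\beta$ and a subspace of $C_c^\infty((0,1)^d)$ of dimension $sN^d+1$. Divide the cube into cubes of side $\delta$ with corners $x_j$. On each of these put

$$h_j(x)=c_0\delta^\alpha\chi_j\big((x-x_j)/\delta\big).$$

Here $\chi_j$ is a unit vector of the subspace, chosen so that every $w_ih_j$ has vanishing moments of all orders below $N$. For small $c_0$, all the densities $f_0+\sum\pm h_j$ lie in $\mathcal U$, and they share the same $W_i$.

The moment conditions give $|\widehat{w_ih_j}(t)|\le C\delta^{d/2}\|h_j\|(\delta|t|)^N$. Splitting the integral at $|t|=1/\delta$ yields

$$\|w_ih_j\|_{-\beta}^2\le C\delta^{2\beta}\|h_j\|^2\le C\delta^{2\alpha+2\beta+d}.$$

Take $\delta\asymp n^{-1/(2\alpha+2\beta+d)}$. By (12), changing one sign changes the law of the data by a bounded Kullback–Leibler divergence. Assouad's lemma gives the lower bound $c\delta^{2\alpha}$.

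For Gaussian errors let $N$ grow with $n$. Take more than $sN^d$ disjoint translates of a smooth bump of width $c/N$ inside the cube. Their span contains a function $h$ with $\|h\|=c_0N^{-\alpha}$ for which every $w_ih$ has vanishing moments of orders below $N$. Then $\|h\|_\alpha\le Cc_0$, so $f_0+h\in\mathcal U$ for small $c_0$.

Let $p$ be the standard normal density. The Hermite expansion gives

$$\Big(\int|(w_ih)*p|\Big)^2\le\int\frac{\{(w_ih)*p\}^2}{p}=\sum_{|\gamma|\ge N}\frac{(\int x^\gamma w_ih)^2}{\gamma!}\le\frac{C^N}{N!}.$$

For $N=\lceil3\log n/\log\log n\rceil$ this is $o(n^{-2})$. So the total variation distance between the laws of the data under $f_0$ and $f_0+h$ tends to zero. Le Cam's two-point bound gives $cN^{-2\alpha}$. ∎

*Proof of Theorem 5.2.* Let $e_1$ be the first unit vector. Choose a real even $k\in C_c^\infty$ such that $\hat k$ vanishes to order $N$ at $0$ and $1-\hat k$ vanishes to order $N$ at $\pm e_1$. One can take $\hat k$ to be an even Hermite interpolation polynomial times the transform of a narrow even bump.

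Let $\delta_0$ be the unit mass at the origin, let $\rho$ be the product Laplace density, and put

$$\mu=\tfrac12(\delta_0+\rho),\qquad\mu^*=\mu*(\delta_0+\eta k).$$

We have $|k|+|k*\rho|\le C\rho$. So for a small fixed $\eta>0$, both are symmetric probability measures with exponential moments and transforms at least $\frac14$. A subscript $T$ will denote the image under $x\mapsto x/T$, so that $k_T=T^dk(T\,\cdot)$.

The kernel $k$ has vanishing moments of orders below $N$. The kernels $ke^{\pm ix_1}$ have integral one and vanishing moments of orders $1,\dots,N-1$. For fixed $u\in C_c^N$, Taylor's formula therefore gives

$$\int|k_T*u|+\int\big|k_T*(u\cos Tx_1)-u\cos Tx_1\big|\le CT^{-N}. \tag{13}$$

Take a base density $f_0\in\mathcal U$ and a nonzero smooth $\chi$ supported in $S_0$. Put

$$a=c_0T^{-\alpha}\chi\cos Tx_1,\qquad f=f_0+(1+\eta)a,\qquad f^*=f_0+a.$$

Note that $\int a=o(T^{-\alpha})$. For small $c_0$ and large $T$, the normalized versions of $f$ and $f^*$ therefore lie in $\mathcal U$ and are at distance at least $cT^{-\alpha}$. Give them the errors $Q_0*\mu_T$ and $Q_0*\mu_T^*$, respectively. Then

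$$(w_if^*)*(\delta_0+\eta k_T)-w_if=\eta\,k_T*(w_if_0)+\eta\{k_T*(w_ia)-w_ia\}.$$

By (13), this has $L_1$ norm $O(T^{-N})$. Convolution with $Q_0*\mu_T$ and normalization preserve that order. The two laws of the data are thus within total variation distance $CnT^{-N}$. Take $T=(2Cn)^{1/N}$ and apply the two-point bound. ∎

*Proof of Theorem 5.3.* Let $f_0$ be a base density in the given open set. For $i\ge2$ choose a smooth $\chi_i$ of integral one, supported in the interior of $S_0\cap\{w_i=1\}$. Put

$$f=f_0+\sum_{i\ge2}2\operatorname{Re}(c_ie^{-\mathrm iTx})\chi_i(x).$$

Then $\widehat{w_if}(T)=\widehat{w_if_0}(T)+c_i+\bar c_i\hat\chi_i(2T)$. For large $T$ we can make all of these zero with $c_i=O(1/T)$. Since $\|f-f_0\|_\alpha=O(T^{\alpha-1})\to0$, we may fix $T\ge1$ so that the normalized $f$ is a base density in the open set.

As in the proof of Theorem 3.1(c), there is a real $h$ supported in $S$ with

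$$\widehat{w_ih}(t)=\widehat{w_if}(t)/(T^2-t^2)\qquad\text{for all }i.$$

It is smooth and solves $h''+T^2h=f$. Hence $|h(x)|\le\min(\int_{-\infty}^xf,\int_x^\infty f)\le Cf(x)$, where the last step uses the monotonicity near the ends of $S$. For small $\eta>0$, the density $\phi\propto f+\eta h$ therefore lies in the open set, and $\phi\ne f$.

The density $p(x)=\frac14(1+|x|)e^{-|x|}$ has transform $(1+t^2)^{-2}$ and satisfies $|p''|\le p$. Let $Q$ have density $p+p''/(T^2+\eta)$, and let $Q^*$ have density $p+p''/T^2$. Both $\hat g_i\hat Q$ and $\hat g_i^\phi\hat Q^*$ are proportional to $\widehat{w_if}(t)(T^2+\eta-t^2)\hat p(t)$. Both equal one at the origin, so they coincide. ∎

## REFERENCES

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Butucea, C., and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** 309–340.

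Comte, F., and Lacour, C. (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. *J. Roy. Statist. Soc. Ser. B* **73** 601–627.

Delaigle, A., and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. Ser. B* **78** 231–252.

Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36** 665–685.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32** 1137–1161.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

Gill, R. D., Vardi, Y., and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

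Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators*, Vols. I and II. Springer, Berlin.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37** 2301–2323.

Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* **129** 3037–3047.

Li, T., and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

Pei, Z., and Shen, Y. (2017). The devil is in the tails: Regression discontinuity design with measurement error in the assignment variable. *Adv. Econometrics* **38** 455–502.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–205.

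Wu, C. O. (1997). A cross-validation bandwidth choice for kernel density estimates with selection biased data. *J. Multivariate Anal.* **61** 38–60.

Wu, C. O., and Mao, A. Q. (1996). Minimax kernels for density estimation with biased data. *Ann. Inst. Statist. Math.* **48** 451–467.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.
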